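# Width Sets the Regret Exponent of Deep Hierarchical Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-layer hierarchical inference, a job climbs a network of models until some node accepts its own prediction, and errors become visible only if the job reaches a final oracle. Each job exposes one of exponentially many routes, and existing regret bounds degrade exponentially with the depth $K$. We show that this dependence can be removed, and we determine the price of removing it. With at most $W$ nodes per intermediate layer, regret $\widetilde O\big(K^{1/(2W-1)}T^{(2W-2)/(2W-1)}\big)$ is achievable against the best joint choice of thresholds and destinations, on any sequence of $T$ jobs. The exponent $(2W-2)/(2W-1)$ is optimal among bounds polynomial in $K$ when each node acts on its own confidence and a header of subpolynomial length. Even with unlimited headers, the optimal exponent exceeds $2/3$ for every $W\ge3$ and tends to one as $W$ grows. The proofs rest on a connection between multi-destination routing and lossy population recovery.

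## 1 Introduction

Small models answer many queries cheaply, while the remaining queries need larger models or a human judge. Hierarchical inference (HI) arranges these resources in layers. Each node runs its model, inspects a confidence score, and either accepts the result or passes the job upward.

Zhang et al. (2026) formulated online routing for such systems with arbitrary depth, several destinations per node, and feedback only from the last layer. Each node learns a threshold and a destination for every task type. Their regret theorem compares a node with its own best choice while the other nodes behave as they did. Its variance term is controlled through a feedback probability that may be exponentially small in the depth. This leaves a basic question open: can a deep hierarchy learn its best *joint* policy without an exponential cost?

There are two obstacles. (1) An exploring job must pass every layer to obtain a label. Coordinated exploration solves this. (2) The loss of a policy depends on the joint behavior of all confidences along its route. These confidences concern the same input, so they can be strongly dependent. With $W$ nodes per layer there are up to $W^{K-2}$ routes from each entry node, and a labeled job reveals only one of them. Importance weighting therefore gives regret of order $W^{K/3}T^{2/3}$ even after the first obstacle is removed.

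This paper overcomes the second obstacle. A random route meets any fixed route in each layer with probability at least $1/W$. It thus observes that route's stopping signals with random erasures. Analytic extrapolation can undo the erasures, at a cost that depends on $W$ but not on $K$. The resulting regret exponent is
$$\alpha_W=\frac{2W-2}{2W-1}.$$

We make four contributions.

- *Depth-free loss estimation.* We estimate the loss of every joint policy from one random route, with bias and range independent of the depth (Lemma 4.2).
- *System-level regret.* We obtain regret $\widetilde O\big((\ln|\Pi|)^{1-\alpha_W}T^{\alpha_W}\big)$ against the class $\Pi$ of joint policies, for adversarial jobs (Theorem 4.3). The rate also holds under long-term resource constraints with i.i.d. jobs (Corollary 4.4).
- *A matching lower bound.* When nodes act on local information, no smaller exponent is compatible with polynomial dependence on depth, however the nodes coordinate between jobs (Theorem 5.1).
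- *A lower bound for all learners.* Width affects the exponent even if jobs carry their entire history (Theorem 5.2).

| Exponent of $T$, with polynomial dependence on $K$ | $W=2$ | $W=3$ | $W=4$ | General $W$ |
|---|---|---|---|---|
| Exact value for local routing | $2/3$ | $4/5$ | $6/7$ | $1-\frac1{2W-1}$ |
| Lower bound for unlimited headers | $2/3$ | $8/11$ | $3/4$ | at least $1-\frac1{1+\log_2W}$ |

## 2 Related Work

**Online Learning under Partial Feedback.** Buying labels at random and running exponential weights is the standard route to $T^{2/3}$ regret (Cesa-Bianchi and Lugosi, 2006; Alon et al., 2015). Our algorithm follows this template with a new estimator. For general policy classes in multi-step problems, exponential dependence on the horizon can be unavoidable (Jia et al., 2023). Marginalized importance sampling avoids it through a Markov assumption (Liu et al., 2018), which we do not make. Hou (2024) obtains regret $O(T^{L/(L+1)})$ for distributed routing in depth-$L$ trees with end-to-end bandit feedback. That model has no confidence-dependent stopping.

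**Hierarchical Inference.** For two layers, Moothedath et al. (2023) and Al-Atat et al. (2024) give bounds of order $T^{2/3}$, and Beytur et al. (2024) treat resource constraints. Chattopadhyay et al. (2025) obtain instance-dependent logarithmic regret when accuracy is monotone in a discrete confidence. Belloni et al. (2026) study cascades through a contextual Pandora's box model. The closest work is Zhang et al. (2026), whose network and expert class we adopt. We know of no earlier regret bound for this class that is subexponential in depth under arbitrary dependence between confidences.

**Population Recovery.** Lossy population recovery asks for the probability of a binary string from samples with random erasures (Dvir et al., 2012; Moitra and Saks, 2013). If each bit survives with probability $p\le1/2$, accuracy $\varepsilon$ requires $\widetilde\Theta(\varepsilon^{-2(1-p)/p})$ samples (Polyanskiy et al., 2017; see also De et al., 2017). This is the origin of our exponent. Lemmas 4.1 and B.1 adapt the complex-analytic methods of these papers.

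The main new difficulty is the lower bound. Erasures in population recovery are imposed on the learner, whereas a router chooses what to observe and also sees nodes off the target route. We construct networks in which neither advantage helps.

## 3 System Model

**Network Model.** The node set $\mathcal N$ has layers $\mathcal N_1,\dots,\mathcal N_K$, and the last layer is a single error-free oracle. A node may offload to any node of the next layer. The network has *width at most* $W$, for an integer $W\ge2$, if $|\mathcal N_k|\le W$ for $1<k<K$. Model placement is fixed.

**Job Arrivals.** One job arrives in each round $t=1,\dots,T$. It has a type $y\in\mathcal Y$ and an entry node in $\mathcal N_1$. It specifies a confidence $z_n\in[0,1]$ and an error $b_n\in\{0,1\}$ at every non-oracle node. It also specifies offloading costs $c(n,n')\ge0$, normalized to sum to at most one along any route. An adversary may choose the job using the past, but not the learner's current random choices.

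**Loss and Feedback.** The learner's loss $F_t\in[0,2]$ is the error at the exit node plus the costs paid. The type is always observed. Each visited node reveals its confidence and outgoing costs. If the job reaches the oracle, the errors of the visited nodes are revealed too.

Nothing is observed at nodes that did not run the job. The recursive estimator of Zhang et al. (2026) refers to per-job quantities at all possible destinations, and we do not assume that these are available.

**Learners.** Before each job, the learner uses all past observations and its randomness to choose a rule for every node. A *$B$-local* learner attaches a $B$-bit header to the job. A node's rule maps the type, the header and the node's own observations to an action and a new header.

The local routing policies of Zhang et al. (2026) have $B=0$. The value $B=\infty$ permits every online strategy. Communication between jobs is unrestricted in all cases.

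**Problem Formulation.** Fix a finite threshold grid $\Theta\subset[0,1]$. A *joint expert* assigns a threshold $\theta\in\Theta$ and a destination to each non-oracle node and each type. The node stops if $z_n\ge\theta$ and otherwise offloads to that destination. The class $\Pi$ of joint experts satisfies
$$\ln|\Pi|\le|\mathcal Y|\,|\mathcal N|\ln(W|\Theta|),$$
which is linear in the depth. Let $f_t(\pi)$ be the loss of $\pi$ on job $t$. The system-level regret is
$$R_T=\sum_{t=1}^TF_t-\min_{\pi\in\Pi}\sum_{t=1}^Tf_t(\pi).$$

Our upper bound holds with high probability, so it also bounds $\mathbb E[R_T^+]$, where $R_T^+=\max(R_T,0)$. We state optimality in terms of $\mathbb E[R_T^+]$, and Corollary 5.3 treats $\mathbb E[R_T]$. The lower bounds assume $\{1/2,1\}\subseteq\Theta$. Any two distinct positive thresholds would serve equally well.

## 4 Methodology

### 4.1 Random Routes as Erasures

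Fix a job and a joint expert $\pi$. Following the destinations of $\pi$ from the entry node gives a route $n_1,\dots,n_K$ that does not depend on the confidences. For $k<K$, let $s_k=1$ if the confidence at $n_k$ meets its threshold, and $s_k=0$ otherwise. Put
$$N_k=\sum_{i<k}s_i,\qquad u_k=s_kb_{n_k}+(1-s_k)\,c(n_k,n_{k+1}).$$
Then
$$f(\pi)=\sum_{k<K}u_k\,\mathbf 1\{N_k=0\}.\tag{1}$$

A *probe* sends the job to the oracle through an independent uniform node of each intermediate layer. It keeps the record from layer $k>1$ with probability $|\mathcal N_k|/W$, and the record from the entry node with probability $1/W$, all independently.

Let $I_k$ indicate that $n_k$ was visited and its record kept. For each $\pi$, the variables $I_1,\dots,I_{K-1}$ are independent Bernoulli$(1/W)$. Hence the observed count $\hat N_k=\sum_{i<k}I_is_i$ has law $\mathrm{Bin}(N_k,1/W)$.

### 4.2 Extrapolated Loss Estimation

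By (1), we need to recover $\mathbf 1\{N_k=0\}$ from $\hat N_k$. Population recovery provides such weights with bounds in the supremum norm. We use an $\ell_1$ version, which removes all dependence on $K$.

**Lemma 4.1 (Extrapolation Weights).** *For every $\beta\ge2$ there is a real sequence $\psi(0),\psi(1),\dots$ with*
$$\sum_{j\ge0}\Big|\mathbb E\,\psi\big(\mathrm{Bin}(j,1/W)\big)-\mathbf 1\{j=0\}\Big|\le11\beta e^{-\beta},\qquad\sum_{j\ge0}|\psi(j)|\le\frac{6\beta^2}{W}e^{\beta(W-2)}.$$

The following estimator uses only the kept records:
$$\hat f(\pi)=W\sum_{k<K}I_k\,u_k\,\psi(\hat N_k).\tag{2}$$

**Lemma 4.2 (Depth-Free Estimation).** *For every depth, job and joint expert,*
$$|\mathbb E\hat f(\pi)-f(\pi)|\le\varepsilon:=22\beta e^{-\beta},\qquad|\hat f(\pi)|\le G:=12\beta^2e^{\beta(W-2)}.$$

Both lemmas are proved in Appendix B.1.

### 4.3 Theoretical Guarantees

Our algorithm, **Ex-Hedge**, probes with probability $\lambda$. Otherwise it plays a joint expert drawn from exponential weights on the estimates (2). It is $0$-local. Appendix A gives the pseudocode.

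**Theorem 4.3 (Regret Bound).** *Let $\delta\in(0,1)$, $D=\ln((|\Pi|+2)/\delta)\le T$ and $\lambda=(D/T)^{1/(2W-1)}$. On every network of width at most $W$ and against every adversary, Ex-Hedge satisfies, with probability at least $1-\delta$,*
$$R_T\le100\,\lambda T\ln^2(e/\lambda)=\widetilde O\big(D^{1-\alpha_W}T^{\alpha_W}\big).$$

Depth enters only through the $(2W-1)$-th root of $D$.

The estimator also handles budgets. Charge the cost $c(n',n)$ to the receiving node $n$, and give that node an average budget $\gamma_n$ per job. For i.i.d. jobs, let $\mathrm{OPT}$ be the least expected error of a mixture of joint experts that meets all budgets in expectation. Assume that such a mixture exists.

**Corollary 4.4 (Resource Constraints).** *Let $D=\ln(2T|\mathcal N||\Pi|)\le T$ and $\lambda=(D/T)^{1/(2W-1)}$. For i.i.d. jobs, a $0$-local learner has expected total error at most $T\cdot\mathrm{OPT}+E_T$ and expected consumption at most $T\gamma_n+E_T$ at every node, where $E_T=100\lambda T\ln^2(e/\lambda)$.*

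The proofs are in Appendices B.2 and B.3.

## 5 Lower Bounds

### 5.1 Optimality of the Exponent

**Theorem 5.1 (Local Routing).** *Fix $W\ge2$ and $1/2<\alpha<\alpha_W$. There are constants $C,T_0$ with the following property. For every $T\ge T_0$ and every integer $B\ge0$, there is a network of width at most $W$ and depth at most $(B+2)^C\ln T$ on which every $B$-local learner has $\mathbb E[R_T^+]\ge T^\alpha$ for some i.i.d. job distribution. One task type and one entry node suffice.*

Thus learners with $B=(KT)^{o(1)}$ cannot guarantee $K^{O(1)}T^\alpha$ for any $\alpha<\alpha_W$. For constant $B$, even $e^{o(K)}T^\alpha$ is impossible.

**Theorem 5.2 (All Learners).** *Fix $W\ge2$, let $\kappa_W=\max\{4-4/W,\ \log_2W\}$, and fix $1/2<\alpha<\kappa_W/(\kappa_W+1)$. For all large $T$, there is a network of width at most $W$ and depth $O(\ln T)$ on which every learner has $\mathbb E[R_T^+]\ge T^\alpha$ for some i.i.d. job distribution.*

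In particular, regret $K^{O(1)}\widetilde O(T^{2/3})$ is attainable at width two and unattainable at width three.

**Corollary 5.3 (Dependence on the Class Size).** *Fix $W$, $\Theta$ and $1/2<\alpha<\alpha_W$, and let $T/|\mathcal Y|$ be a sufficiently large integer. There is a network of width at most $W$, with $\ln|\Pi|=O(|\mathcal Y|\ln T)$, on which every learner that plays a joint expert in each round has worst-case $\mathbb E[R_T]\ge\frac12|\mathcal Y|^{1-\alpha}T^\alpha$.*

### 5.2 Hard Blocks

Our instances use only the confidences $0$ and $1/2$. A node *signals* if its confidence is $1/2$. An expert *listens* at a node if its threshold there is $1/2$, and ignores the node if its threshold is $1$.

A *block* is a sequence of layers of $W$ nodes together with:

- a finite random variable $x$ that determines which nodes signal;
- *candidates* $\sigma\in[M]$, each consisting of a route and a set of listening nodes on it;
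- functions $g_\sigma(x)\in[-1,1]$.

Let $e_\sigma(x)=1$ if none of the listening nodes of $\sigma$ signals, and $e_\sigma(x)=0$ otherwise.

A *$B$-bit walk* is a deterministic $B$-local rule that crosses the block without stopping, from a fixed initial node and header. Its transcript $V$ lists the nodes visited and the bits read. Define
$$\bar g_\sigma(v)=\mathbb E[g_\sigma(x)\mid x\text{ agrees with }v],\qquad J(v)=\frac1M\sum_\sigma\bar g_\sigma(v)^2.$$
For any walk, $\bar g_\sigma(V)=\mathbb E[g_\sigma\mid V]$.

For $a,\chi>0$ and $h\ge1$, call the block *$(a,\chi,h,B)$-hard* if

1. $\mathbb E[g_\sigma e_\sigma]\ge a$ for every $\sigma$, and
2. $\mathbb E[J(V)^h]\le\chi^h$ for every $B$-bit walk.

The first condition will give one hidden candidate an advantage. The second makes labels nearly uninformative about which candidate it is. We need the moment $h$ because a learner may request labels only for unusually informative transcripts.

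**Lemma 5.4 (Composition).** *Placing $L$ independent copies of an $(a,\chi,h,B)$-hard block in series gives an $(a^L,\chi^L,h,B)$-hard block.*

**Lemma 5.5 (From Blocks to Regret).** *Given an $(a,\chi,h,B)$-hard block, there are a network with four more layers and a prior on i.i.d. job distributions under which every $B$-local learner has*
$$\mathbb E[R_T^+]\ge\min\Big\{\frac{aT}{64},\ \frac1{8\chi T^{1/h}}\Big\}-\sqrt T.$$

These two lemmas also hold for $B=\infty$. The next one is the main construction.

**Lemma 5.6 (Forced Erasures).** *Fix $W\ge2$, $0<\kappa<2W-2$ and $h\ge1$. There are $a\in(0,1)$ and $C$ such that, for every integer $B\ge0$, some block with at most $(B+2)^C$ layers is $(a,a^\kappa,h,B)$-hard.*

In this block, each signal stops a sparse set of candidates and is hidden among $W-1$ decoy nodes. A walk with a short header finds at most about a $1/W$ fraction of the signals. There are far more candidates than signals, so the walk's choice of where to look says little about a typical candidate. That candidate is therefore observed essentially through random erasures. The proofs are in Appendices B.4–B.7.

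**Remark 5.7 (Fixed Destinations Matter).** Theorem 4.3 fails for comparators whose destinations may depend on the confidence. Take $L$ layers with nodes in $\{0,1\}^2$, where both nodes $(i,\cdot)$ of layer $k$ show the same independent fair bit $x_{k,i}$. Candidate $\sigma\in\{0,1\}^L$ reads $x_{k,\sigma_k}$ and stores the running parity in the second coordinate. A final layer stops it if the parity is odd. With $g_\sigma=(-1)^{\sum_kx_{k,\sigma_k}}$, we have $a=1/2$ and $J\equiv2^{-L}$. The proof of Lemma 5.5 applies unchanged. Letting $h\to\infty$ gives linear regret for horizons up to order $2^L$, at width four.

## 6 Conclusion

A deep hierarchy can learn its best joint thresholds and destinations with regret sublinear in its depth, under arbitrary dependence between confidences. For local routing, the optimal exponent of $T$ in such a guarantee is $(2W-2)/(2W-1)$.

Two questions remain open. For unlimited headers and $W\ge3$, our upper and lower exponents do not match. Also, our guarantees concern regret only. Ex-Hedge coordinates the nodes between jobs and maintains a weight for every joint expert, and we do not give a polynomial-time implementation.

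## Appendix A: Algorithm Pseudo Code

**Ex-Hedge.** Take $D$ and $\lambda$ from Theorem 4.3. Set $\beta=\max\{2,\ln(1/\lambda)\}$ and $\eta=G^{-1}\sqrt{D/(\lambda T)}$. Let $w_1$ be uniform on $\Pi$. In round $t$:

1. Draw $A_t\sim\mathrm{Bernoulli}(\lambda)$.
2. If $A_t=0$, route the job with $\pi_t\sim w_t$ and set $w_{t+1}=w_t$.
3. If $A_t=1$, probe, compute $\hat f_t$ by (2), and set $w_{t+1}(\pi)\propto w_t(\pi)e^{-\eta\hat f_t(\pi)}$.

## Appendix B: Theoretical Analysis

### B.1 Proofs of Lemmas 4.1 and 4.2

**Step 1: The Weights.** We use a Carleman-type contour formula. For $\operatorname{Re}\omega>0$, define
$$\zeta=\frac{\omega-1}{\omega+1},\qquad\xi=\frac{\omega+1-2W}{\omega+1},\qquad H=\frac{8e^{\beta(\omega-1)}}{(\omega-1)(\omega+1)^3}.$$
Let $x_-=1/\beta$ and $x_+=W-1+1/\beta$, so that $x_-<1<x_+$. Write $\int_\pm$ for $\frac1{2\pi}\int_{\mathbb R}dy$ along the line $\omega=x_\pm+\mathrm iy$. Set $\psi(j)=\int_+H\xi^j$. This is real by conjugate symmetry.

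**Step 2: Moving the Contour.** Since $1-1/W+\xi/W=\zeta$, we have $\mathbb E\,\psi(\mathrm{Bin}(j,1/W))=\int_+H\zeta^j$. Between the two lines, $|\zeta|\le1$ and $H=O(|y|^{-4})$. The only possible pole of $H\zeta^j$ there is $\omega=1$, with residue $\mathbf 1\{j=0\}$. Hence
$$\mathbb E\,\psi(\mathrm{Bin}(j,1/W))-\mathbf 1\{j=0\}=\int_-H\zeta^j.$$

**Step 3: Summing over $j$.** On the left line, $1-|\zeta|^2=4/(\beta|\omega+1|^2)$. On the right line, $1-|\xi|^2=4W/(\beta|\omega+1|^2)$. We use $\sum_jr^j\le2/(1-r^2)$ for $0\le r<1$, together with $|\omega+1|\ge|\omega-1|$ and $\int_\pm|\omega-1|^{-2}=1/(2|x_\pm-1|)$. These give
$$\sum_j\int_-|H||\zeta|^j\le\frac{4\beta e^{1-\beta}}{2(1-x_-)},\qquad\sum_j\int_+|H||\xi|^j\le\frac{4\beta e^{1+\beta(W-2)}}{2W(x_+-1)}.$$
As $1-x_-\ge1/2$ and $x_+-1\ge1/\beta$, Lemma 4.1 follows.

**Step 4: The Estimator.** The variable $I_k$ is independent of $\hat N_k$, so
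$$\mathbb E\hat f(\pi)=\sum_ku_k\,\mathbb E\,\psi(\mathrm{Bin}(N_k,1/W)).$$
Among the indices with $N_k=j$, at most one has $s_k=1$, and the costs sum to at most one. Their $u_k$ therefore sum to at most two. Comparing with (1) gives the bias bound.

Likewise, the $u_k$ with $I_k=1$ and $\hat N_k=j$ sum to at most two. Thus $|\hat f(\pi)|\le2W\sum_j|\psi(j)|\le G$. ∎

### B.2 Proof of Theorem 4.3

If $\lambda>e^{-2}$, the claim follows from $R_T\le2T$. Otherwise $\beta=\ln(1/\lambda)$ and $\lambda T=D\lambda^{2-2W}\ge e^4D$.

**Step 1: Cost of Probing.** The conditional mean of $F_t$ is at most $\langle w_t,f_t\rangle+2\lambda$. By the Azuma–Hoeffding and Chernoff inequalities, each of the following fails with probability at most $e^{-D}$:
$$\sum_tF_t\le\sum_t\langle w_t,f_t\rangle+2\lambda T+\sqrt{2TD},\qquad\sum_tA_t\le2\lambda T.$$

**Step 2: Estimated Regret.** Let $X_t(\pi)=A_t\big(\langle w_t,\hat f_t\rangle-\hat f_t(\pi)\big)$. Exponential weights on $n$ loss vectors in $[-G,G]$ has regret at most $\ln|\Pi|/\eta+\eta nG^2/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). On the second event above, this gives $\sum_tX_t(\pi)\le2G\sqrt{\lambda TD}$ for every $\pi$.

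**Step 3: True Regret.** Let $\mathbb E_t$ condition on the past and on job $t$. By Lemma 4.2,
$$\mathbb E_tX_t(\pi)\ge\lambda\big(\langle w_t,f_t\rangle-f_t(\pi)-2\varepsilon\big),\qquad|X_t|\le2G,\qquad\mathbb E_tX_t^2\le4\lambda G^2.$$
By Freedman's inequality (1975), a martingale with increments at most $b$ and total conditional variance at most $v$ exceeds $\sqrt{2vD}+2bD/3$ with probability at most $e^{-D}$. Taking $b=4G$ and $v=4\lambda TG^2$ gives $\sum_t(\mathbb E_tX_t-X_t)\le4G\sqrt{\lambda TD}$.

**Step 4: Combining the Bounds.** A union bound over these $|\Pi|+2$ events gives, with probability at least $1-\delta$,
$$R_T\le2\lambda T+\sqrt{2TD}+2\varepsilon T+6G\sqrt{TD/\lambda}.$$
Here $\varepsilon=22\beta\lambda$, $G=12\beta^2\lambda^{2-W}$ and $\sqrt{TD/\lambda}=T\lambda^{W-1}$. The right side is at most $(3+44\beta+72\beta^2)\lambda T\le100\beta^2\lambda T$. ∎

### B.3 Proof of Corollary 4.4

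We may again assume $\lambda\le e^{-2}$ and take $\beta=\ln(1/\lambda)$. The error of an expert has the form (1) with all costs set to zero. Its consumption at node $n$ has that form with all errors, and all costs not charged to $n$, set to zero. Lemma 4.2 therefore applies to each of these at most $|\mathcal N|$ quantities.

Probe the first $\lceil\lambda T\rceil$ jobs and average the estimates. By Hoeffding's inequality, with probability at least $1-1/T$ all averages are within
$$\Delta=\varepsilon+G\sqrt{2D/(\lambda T)}\le28\beta^2\lambda$$
of the true means.

Afterwards, play a mixture that minimizes estimated error subject to estimated consumptions at most $\gamma_n+\Delta$. If there is none, play arbitrarily. On the good event the optimal mixture is feasible for this program. The chosen mixture then exceeds $\mathrm{OPT}$ and each budget by at most $2\Delta$. Each total expected excess is at most $\lceil\lambda T\rceil+2\Delta T+1\le E_T$. ∎

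### B.4 Proof of Lemma 5.4

The new candidates are the concatenations $(\sigma_1,\dots,\sigma_L)$, with $g=\prod_ig_{\sigma_i}(x_i)$. Then $e=\prod_ie_{\sigma_i}(x_i)$, so $\mathbb E[ge]\ge a^L$.

Agreement with a transcript $(v_1,\dots,v_L)$ is a product event. Hence $J(v_1,\dots,v_L)=\prod_iJ(v_i)$. Given $V_1,\dots,V_{i-1}$, the walk in copy $i$ is a $B$-bit walk on a fresh input. So $\mathbb E[J(V_i)^h\mid V_1,\dots,V_{i-1}]\le\chi^h$. Conditioning successively from $i=L$ down to $i=1$ proves the lemma. ∎

### B.5 Proof of Lemma 5.5

**Step 1: The Instances.** Put two single-node layers before the block. After it, put a single node $n^*$ and then the oracle. The last hop costs one, and all other hops are free.

Each job has a fresh $x$ and an independent uniform sign $s$. The first node signals if $s=-1$, the second signals if $s=1$, and $n^*$ always signals.

For $\sigma\in[M]$ and $\tau=\pm1$, environment $P_{\sigma,\tau}$ makes $n^*$ err with probability $\frac12-\frac14\tau sg_\sigma(x)$. In environment $P_0$ this probability is $\frac12$. All other non-oracle errors are independent fair bits. The prior chooses $P_0$ with probability $\frac12$, and otherwise a uniform pair $(\sigma,\tau)$.

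Consider the expert that stops in the first two layers exactly when $s\ne\tau$, then follows $\sigma$, and stops at $n^*$. Under $P_{\sigma,\tau}$ its mean loss is $\frac12-\frac18\mathbb E[g_\sigma e_\sigma]\le\frac12-\frac a8$.

**Step 2: Many Labels.** Let $Q$ count the jobs that reach the oracle, and put $Q_0=1/(2\chi T^{1/h})$. We may assume $Q_0\ge1$, since otherwise the claimed bound is negative.

Under $P_0$, an oracle visit has loss one and every other exit has mean loss $\frac12$. Hence $\mathbb E_0R_T\ge\mathbb E_0Q/2$. This proves the lemma if $\mathbb E_0Q\ge Q_0$, so assume $\mathbb E_0Q<Q_0$.

**Step 3: Few Labels Give Little Information.** Condition on the past, the learner's randomness and $s_t$. Replacing each stop action by an arbitrary move turns the rule for job $t$ into a $B$-bit walk. Let $V_t$ be its transcript.

If the job reaches $n^*$, the learner has seen exactly $s_t$ and $V_t$. Under $P_{\sigma,\tau}$ the conditional error probability of $n^*$ is then $\frac12-\frac14\tau s_t\bar g_\sigma(V_t)$. All other observations have the same conditional law in every environment.

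For $|g|\le1$, we have $\mathrm{KL}\big(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12-\frac g4)\big)\le g^2/6$. Apply the chain rule to the laws of the learner's observations and randomness, and then Hölder's inequality:
$$\frac1{2M}\sum_{\sigma,\tau}\mathrm{KL}(P_0\|P_{\sigma,\tau})\le\frac16\,\mathbb E_0\sum_t\mathbf 1\{t\text{ reaches the oracle}\}J(V_t)\le\frac16Q_0^{1-1/h}(T\chi^h)^{1/h}\le\frac1{12}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is below $1/4$.

**Step 4: Regret.** Let
$$U_\sigma=\sum_ts_t\,\bar g_\sigma(V_t)\,\mathbf 1\{t\text{ exits at }n^*\}.$$
This is a function of the observations. The event $\{\tau U_\sigma\le0\}$ has $P_0$-probability at least $1/2$ on average over $\tau$. Its $P_{\sigma,\tau}$-probability is therefore at least $1/4$ on average over $(\sigma,\tau)$.

Center each of the learner's losses at its mean given the past and the signals seen in that round. Center each loss of the expert from Step 1 at its mean. This gives
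$$R_T\ge\frac{aT}8-\frac{\tau U_\sigma}4-|Z|,$$
where $Z$ is the difference of two martingales whose increments have conditional variance at most $1/4$. So $\mathbb E|Z|\le\sqrt T$, and the average of $\mathbb E_{\sigma,\tau}[R_T^+]$ is at least $aT/32-\sqrt T$. These environments have total prior weight $\frac12$. ∎

### B.6 Proof of Lemma 5.6

We first need a scalar hard instance. It adapts the population recovery lower bound of Polyanskiy et al. (2017).

**Lemma B.1.** *Let $0<\kappa<2W-2$. There are $p\in(1/W,1)$, $a\in(0,1)$, a law $\nu$ with support $\{0,\dots,d\}$ for some $d\ge1$, and a function $g$ with $|g|\le1$, such that for $N\sim\nu$ and $N'\sim\mathrm{Bin}(N,p)$,*
$$\nu(0)g(0)\ge2a,\qquad\mathbb E\big[\mathbb E[g(N)\mid N']^2\big]<a^\kappa/16.$$

*Proof.* Choose $p\in(1/W,1)$ and $\rho\in(0,1)$ so that $\bar p=1-\rho(1-p)$ satisfies $2(1/\bar p-1)>\kappa$. Start with $\nu(j)=(1-\rho)\rho^j$.

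For $\beta>0$, let $g(j)$ be the Taylor coefficients of $\Phi(\zeta)=\exp\big(-\beta\frac{1+\zeta}{1-\zeta}\big)$. Since $|\Phi|\le1$ on the unit disc, $|g|\le1$. Put $a=(1-\rho)e^{-\beta}/2$, so that $\nu(0)g(0)=2a$.

The variable $N'$ has law $(1-\rho_1)\rho_1^k$, where $\rho_1=\rho p/\bar p$ and $1-\rho_1=(1-\rho)/\bar p$. The numbers $\Delta_k=\mathbb E[g(N)\mathbf 1\{N'=k\}]$ satisfy
$$\sum_k\Delta_k\zeta^k=(1-\rho)\,\Phi(1-\bar p+\rho p\zeta),\qquad|\zeta|<1/\rho_1.$$
For $|\zeta|=\rho_1^{-1/2}$, the argument of $\Phi$ lies in the open disc of radius $\bar p$ about $1-\bar p$. Every $z$ in that disc has $\operatorname{Re}\frac{1+z}{1-z}\ge1/\bar p-1$. Parseval's identity gives
$$\mathbb E\big[\mathbb E[g(N)\mid N']^2\big]=\sum_k\frac{\Delta_k^2}{(1-\rho_1)\rho_1^k}\le e^{-2\beta(1/\bar p-1)}.$$
This is below $a^\kappa/16$ once $\beta$ is large.

Finally, condition on $N\le d$. This increases $\nu(0)$. As $d\to\infty$, the corresponding sum converges termwise to the sum above, and its $k$-th term is at most $\mathbb P(N'=k)/(1-\rho)$. By dominated convergence, a large $d$ preserves the strict inequality. ∎

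We now build the block.

**Step 1: Parameters.** Take $p,a,\nu,g,d$ from Lemma B.1, and let $\mu>0$ be the mean of $\nu$. Set
$$\chi=a^\kappa,\qquad r=\lceil256\chi^{-h-1}\rceil,\qquad R=\lceil r\mu^2W/a\rceil,\qquad\varepsilon_0=\tfrac12(p-1/W).$$
For a large integer $C_1$, independent of $B$, set
$$\ell=C_1(B+1),\qquad m=\ell^3,\qquad M=rm,\qquad q=\mu/m.$$
In particular we take $m\ge Wd$, so that $Wq\le1$.

**Step 2: The Block.** Let $X\in\{0,1\}^{M\times m}$ have independent rows. Row $\sigma$ has $N_\sigma\sim\nu$ ones in uniformly random positions. Each entry is then Bernoulli$(q)$. Put $g_\sigma=g(N_\sigma)$.

Independently, draw $w_1,\dots,w_m$ uniformly from $[W]$. Also draw independent $Y_{\sigma j}\in\{0,\dots,W-1\}$, each nonzero value having probability $q/(1-q)$. The input is $x=(X,w,Y)$. Define labelings $\phi_j:[M]\to\{0\}\cup[W]$ by
$$\phi_j(\sigma)=\begin{cases}w_j&\text{if }X_{\sigma j}=1,\\ w_j+Y_{\sigma j},\text{ reduced modulo }W\text{ into }[W],&\text{if }X_{\sigma j}=0,\ Y_{\sigma j}\ne0,\\0&\text{otherwise.}\end{cases}$$
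Given $w_j$, the entries of $\phi_j$ are independent and take each value in $[W]$ with probability $q$. Consequently
$$\phi_j\text{ is independent of }w_j.\tag{3}$$

The block has $m$ consecutive *stages*. Stage $j$ contains, in a fixed order, one layer $(j,\phi)$ for each labeling $\phi$ with at most $R$ nonzero entries. Its only signal is at node $w_j$ of layer $(j,\phi_j)$. If that layer does not exist, the stage has no signal. There are at most $m(1+MW)^R\le(B+2)^C$ layers, for a constant $C$.

In layer $(j,\phi)$, candidate $\sigma$ visits node $\phi(\sigma)$ and listens there if $\phi(\sigma)\ne0$. Otherwise it visits node $1$ and does not listen.

**Step 3: The Advantage.** Candidate $\sigma$ hears the signal of stage $j$ exactly when $X_{\sigma j}=1$ and layer $(j,\phi_j)$ exists. The layer can be missing only if at least $R$ other candidates have nonzero labels. By Markov's inequality this has probability at most $r\mu W/R$, even given row $\sigma$. Hence
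$$\mathbb P\big(e_\sigma\ne\mathbf 1\{N_\sigma=0\}\big)\le r\mu^2W/R\le a.$$
It follows that $\mathbb E[g_\sigma e_\sigma]\ge\nu(0)g(0)-a\ge a$.

**Step 4: A Walk Finds Few Signals.** Fix a $B$-bit walk, and let $S\subseteq[m]$ be the set of stages in which it reads a signal. Split the stages into windows of length $\ell$. The walk enters a window in one of at most $W2^B$ states. Call the window *bad* if some entry state would lead to more than $(1/W+\varepsilon_0)\ell$ signals being read in it.

First suppose that the window's entries of $X$ were independent Bernoulli$(q)$. Its stages would then be independent. Until the walk reads a signal in a stage, its route there is determined by its state on entering the stage. By (3), it finds that signal with conditional probability at most $1/W$. Azuma's inequality and a union bound show that the window would be bad with probability at most $W2^Be^{-2\varepsilon_0^2\ell}$.

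Next compare the true and independent laws of one row within the window. Under both, each entry has mean $q$, and any two distinct entries are both one with probability at most $d^2/m^2$. Put $t=\ell^2d^2/m^2$. The vectors of weight one contribute at most $t$ to the $\ell_1$ distance between the laws. Those of larger weight also contribute at most $t$, so the zero vector contributes at most $2t$.

The total variation distance over all rows is therefore at most $2tM=2rd^2/\ell$. If at most an $\varepsilon_0$ fraction of the windows is bad, then $|S|\le pm$. Markov's inequality gives
$$\mathbb P(|S|>pm)\le\varepsilon_0^{-1}\big(W2^Be^{-2\varepsilon_0^2\ell}+2rd^2/\ell\big).\tag{4}$$
The right side tends to zero as $C_1\to\infty$, uniformly in $B$.

**Step 5: Observing a Fixed Set of Stages.** For a fixed $A\subseteq[m]$, define
$$\Gamma_{\sigma,A}=\mathbb E\big[g(N_\sigma)\mid(X_{\sigma j})_{j\in A}\big].$$
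The mean of $\Gamma_{\sigma,A}^2$ depends only on $|A|$, and is nondecreasing in $|A|$ by Jensen's inequality.

The number of ones in $A$ is a sufficient statistic for $N_\sigma$. For $|A|=\lfloor pm\rfloor$, its conditional law is hypergeometric and converges to $\mathrm{Bin}(N_\sigma,p)$ as $m\to\infty$. Since $N_\sigma\le d$, Lemma B.1 gives $\mathbb E\Gamma_{\sigma,A}^2\le\chi/16$ for all $|A|\le pm$, once $C_1$ is large.

The rows are independent. Hoeffding's inequality and a union bound over $A$ give
$$\mathbb P\Big(\exists A:\ |A|\le pm,\ \frac1M\sum_\sigma\Gamma_{\sigma,A}^2>\frac\chi8\Big)\le2^me^{-2M(\chi/16)^2}\le e^{-m}.\tag{5}$$

**Step 6: The Choice of Stages Reveals Little.** Write $x_A=(w_j,X_{\cdot j},Y_{\cdot j})_{j\in A}$, and let $V^+=(S,x_S)$. This determines every node at which the walk reads a signal, so it determines $V$. We use the standard entropy argument for conditioned product measures, as in Raz (1998).

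For a value $v=(A,x^0_A)$ of $V^+$, let $\mathcal Q_v$ be the law of $X$ given only $x_A=x_A^0$. It is a product over rows, and it gives $g_\sigma$ the mean $\Gamma_{\sigma,A}$.

The true posterior $\mathcal P_v$ conditions further on $S=A$. Let $\varpi(v)=\mathbb P(S=A\mid x_A=x_A^0)$. The density of $\mathcal P_v$ with respect to $\mathcal Q_v$ is at most $1/\varpi(v)$, so $\mathrm{KL}(\mathcal P_v\|\mathcal Q_v)\le\ln(1/\varpi(v))$. Moreover,
$$\mathbb E\frac1{\varpi(V^+)}\le\sum_A\sum_{x_A^0}\mathbb P(x_A=x_A^0)=2^m.$$
By Jensen's inequality the expected divergence is at most $m\ln2$.

Divergence from a product measure is at least the sum of the marginal divergences. Applying Pinsker's inequality to each row therefore gives
$$\mathbb E\,\mathcal D\le\frac{2m\ln2}M=\frac{2\ln2}r,\qquad\text{where }\ \mathcal D=\frac1M\sum_\sigma\big(\mathbb E[g_\sigma\mid V^+]-\Gamma_{\sigma,S}\big)^2.$$
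By Markov's inequality and the choice of $r$,
$$\mathbb P(\mathcal D>\chi/8)\le\chi^h/4.\tag{6}$$

**Step 7: Combining the Bounds.** Let $J^+=\frac1M\sum_\sigma\mathbb E[g_\sigma\mid V^+]^2\le1$. Then
$$J^+\le2\mathcal D+\frac2M\sum_\sigma\Gamma_{\sigma,S}^2.$$
Choose $C_1$ so that the bounds in (4) and (5) sum to at most $\chi^h/4$. With (6), we get $J^+\le\chi/2$ except with probability $\chi^h/2$.

Jensen's inequality gives $J(V)\le\mathbb E[J^+\mid V]$. Hence
$$\mathbb E[J(V)^h]\le\mathbb E[(J^+)^h]\le(\chi/2)^h+\chi^h/2\le\chi^h.\qquad∎$$

### B.7 Proofs of Theorems 5.1 and 5.2 and Corollary 5.3

**Theorem 5.1.** Choose $\kappa<2W-2$ and $h$ with $\kappa/(\kappa+1)-1/h>\alpha$. Take the block of Lemma 5.6 and compose
$$L=\Big\lfloor\frac{\ln T}{(\kappa+1)\ln(1/a)}\Big\rfloor$$
copies. Then $T^{-1/(\kappa+1)}\le a^L\le a^{-1}T^{-1/(\kappa+1)}$. Lemmas 5.4 and 5.5 give a prior under which
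$$\mathbb E[R_T^+]\ge\frac{a^\kappa}{64}\,T^{\frac\kappa{\kappa+1}-\frac1h}-\sqrt T.$$
This is at least $T^\alpha$ beyond a threshold $T_0$ that does not depend on $B$. Some environment in the support of the prior attains at least this average. The depth is at most $L(B+2)^C+4$, which has the required form after enlarging $C$. ∎

**Theorem 5.2.** Take a single layer whose $W$ nodes signal independently with probability $v\in(0,1)$. Candidate $\sigma\in[W]$ listens at node $\sigma$. Let $g_\sigma=-1$ if that node signals and $g_\sigma=1$ otherwise. Then $\mathbb E[g_\sigma e_\sigma]=1-v$.

Any walk reads exactly one node, so
$$J\equiv\frac1W+\Big(1-\frac1W\Big)(1-2v)^2=1-4v(1-v)\Big(1-\frac1W\Big).$$
The block is therefore $(a,a^\kappa,h,\infty)$-hard for every $h$, with $a=1-v$ and $\kappa=\ln J/\ln(1-v)$. At $v=1/2$ we have $\kappa=\log_2W$. As $v\to0$, we have $\kappa\to4-4/W$. Choose $v$ and $h$ with $\kappa/(\kappa+1)-1/h>\alpha$, and repeat the preceding argument. ∎

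**Corollary 5.3.** A learner that plays joint experts is $0$-local, so we use the network and prior of Theorem 5.1 with $B=0$ and horizon $T'=T/|\mathcal Y|$.

First consider one type. In each environment, compare the learner with an expert of least mean loss. The cumulative loss difference is a submartingale with increments in $[-1,1]$, and it is at most $R_{T'}$. Its negative part has mean at most $\sqrt{T'}$. Under the prior, and for large $T'$,
$$\mathbb E[R_{T'}]\ge\mathbb E[R_{T'}^+]-\sqrt{T'}\ge\tfrac12(T')^\alpha.$$

Now give each type $T'$ jobs from an independently drawn environment. Since $\Pi$ is a product over types, the regret is the sum of the per-type regrets. For any one type, the jobs of the other types can be simulated with the learner's internal randomness, so the one-type bound applies. Summing gives $\mathbb E[R_T]\ge\frac12|\mathcal Y|^{1-\alpha}T^\alpha$. The depth is $O(\ln T)$, so $\ln|\Pi|=O(|\mathcal Y|\ln T)$. ∎
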